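# On finite support of dual solutions of conic linear problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear problems with possibly infinitely many variables and with inequality constraints indexed by a compact metric space $(\Omega,d)$. The left hand sides are Lipschitz in the index, and the right hand side is continuous. Suppose that $(\Omega,\sqrt d)$ is a countable union of compact sets satisfying the majorizing measure condition for continuity of Gaussian processes, as is the case for $\Omega\subset\mathbb R^n$. We show that for almost every right hand side, in the sense of Haar null sets, a problem which has an optimal solution has no duality gap and has a unique dual solution, and that this solution is a *finitely supported* measure. The condition on $\Omega$ is also necessary for this to hold for all such problems. We give applications to moment problems over Wasserstein balls and to continuous linear programs whose kernels have integrable variation or are Hölder continuous.

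**Key words:** Conic linear programs, reducibility, Haar null sets, majorizing measures, problem of moments, continuous linear programming.

**AMS subject classification:** 90C46, 90C34, 49N15, 60G15

## 1 Introduction

We are concerned with optimization problems of the form

$$\operatorname*{Min}_{x\in C}\ \langle c,x\rangle\quad\text{subject to}\quad (Ax)(t)\ge\phi(t),\ \ t\in\Omega. \tag{1.1}$$

Here $(\Omega,d)$ is a compact metric space with at least two points, and $\phi$ belongs to the Banach space $C(\Omega)$ of continuous functions. Further, $C$ is a nonempty convex subset of a linear space $X$, and $\langle c,\cdot\rangle:X\to\mathbb R$ and $A:X\to C(\Omega)$ are linear. When $C$ is a cone, this is a conic linear problem in the sense of Shapiro [17]. Its dual variables are measures on $\Omega$.

Two results in [17] rely on finite dimensionality. If there are finitely many variables, then an optimal measure can be replaced by one with finite support, so that finitely many constraints determine the optimal value ([17, Lemma 3.1 and Proposition 4.3], going back to [16]). If there are finitely many constraints, then for almost every right hand side with finite optimal value there is no duality gap and the dual solution is unique ([17, Proposition 3.5], cf. [10]). Neither result has a counterpart for the continuous linear programs of [17, section 5], where both spaces are infinite dimensional. In such programs a constraint is often active on a whole interval, and its multiplier has a density.

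We ask whether the two results survive in combination: *with infinitely many variables, is the optimal measure finitely supported for almost every $\phi$?* For solvable problems in which the functions $Ax$ are Lipschitz, we determine exactly the spaces $\Omega$ for which the answer is always yes (proposition 2.2). They include all compact subsets of $\mathbb R^n$. For $[0,1]$ with a metric of order $(\log(1/|s-t|))^{-\kappa}$, the answer is yes iff $\kappa>1$.

Uniqueness for almost every $\phi$ is a routine consequence of differentiability of convex functions, and Morris [12] proves such a result for invariant measures. Our contribution concerns the support. The closest earlier results that we know are the following.

- Abramson and Evans [1] showed that the contact set of Brownian motion with its Lipschitz minorant is discrete. We need a statement of this kind on a general space, and it has to remain true after an arbitrary continuous function is added to the random one.
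- Finitely supported optimal measures over a Wasserstein ball are known to exist when its center has finite support (see [6] and references therein). We allow an arbitrary center.
- Typical finite support of maximizing measures is studied in ergodic optimization [3],[5],[7]. Those results concern particular dynamical systems and objectives in spaces of Lipschitz type.

Section 2 contains the main result. Sufficiency of our condition is proved in section 3, and the main part of its necessity in section 4. Section 5, on the problem of moments, completes the proof. Section 6 deals with continuous linear programming.

A Borel set $N\subset C(\Omega)$ is called *Haar null* if there is a random element $\xi$ of $C(\Omega)$ such that $\mathbb P(\phi+\xi\in N)=0$ for every $\phi\in C(\Omega)$, [4],[8]. By conditioning, $\xi$ can be assumed to take values in a compact set. Countable unions of Haar null sets are Haar null, and nonempty open sets are not Haar null. In finite dimensions the notion reduces to Lebesgue measure zero. A property holds for *almost every* $\phi$ if it holds outside a Haar null set. We write $B(t,r)$ for a closed ball, $|F|$ for the cardinality of a set, and $\langle f,\mu\rangle:=\int f\,d\mu$.

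## 2 Conic linear problems

Denote problem (1.1) by $(P_\phi)$ and its optimal value by $v(\phi)$. Its Lagrangian dual $(D_\phi)$ is

$$\operatorname*{Max}_{\mu\succeq0}\ \Big\{\langle\phi,\mu\rangle+\inf_{x\in C}\big[\langle c,x\rangle-\langle Ax,\mu\rangle\big]\Big\}, \tag{2.1}$$

where $\mu$ ranges over the finite nonnegative Borel measures on $\Omega$. The function $v$ is convex. Its conjugate $v^*(\mu)$ is $+\infty$ unless $\mu\succeq0$, and the objective in (2.1) equals $\langle\phi,\mu\rangle-v^*(\mu)$. Hence, wherever $v$ is finite and continuous, there is no duality gap and $\mathrm{Sol}(D_\phi)=\partial v(\phi)\neq\emptyset$ ([15], [17, section 2]).

**Proposition 2.1** *For almost every $\phi$, either $v(\phi)=\pm\infty$, or $\mathrm{val}(P_\phi)=\mathrm{val}(D_\phi)$ and $\mathrm{Sol}(D_\phi)$ is a singleton.*

**Proof.** The set $U$ of those $\phi$ which satisfy $\phi<Ax$ on $\Omega$ for some $x\in C$ is open and convex, and $v=+\infty$ outside its closure. If $\phi\in\operatorname{cl}U$, then $\phi-\varepsilon\in U$ for every constant $\varepsilon>0$. So each line parallel to the constant functions meets the boundary of $U$ at most once, and this boundary is Haar null.

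On $U$ the function $v$ is locally bounded above. It is therefore either identically $-\infty$ on $U$, or finite and locally Lipschitz there. A locally Lipschitz function on an open subset of a separable Banach space is Gâteaux differentiable outside a Haar null set [2, Chapter 6]. At points of differentiability $\partial v(\phi)$ is a singleton. ∎

In particular, take $C=X=\mathbb R$, $\langle c,x\rangle=x$ and $Ax\equiv x$. The dual solutions are then the probability measures on $\arg\max\phi$. Thus almost every $\phi$ has a unique maximizer.

From now on we make the following assumption. No topology on $X$ is needed.

**(A1)** For every $x\in X$ the function $Ax$ is Lipschitz on $(\Omega,d)$.

For $\psi\in C(\Omega)$ and $\lambda>0$, define the closed set of *contact points*

$$Z_\lambda(\psi):=\{t\in\Omega:\ \psi(s)\le\psi(t)+\lambda d(s,t),\ \forall s\in\Omega\}.$$

If $f\ge\psi$ and $f$ is $\lambda$-Lipschitz, then $\{f=\psi\}\subset Z_\lambda(\psi)$. We say that $\psi$ has a *$\lambda$-sharp maximum* if there is a point $t$ such that $\psi(s)\le\psi(t)-\lambda d(s,t)$ for all $s$. It has a *sharp maximum* if this holds for some $\lambda>0$. The same definitions apply to functions on subsets of $\Omega$.

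For a Borel probability measure $m$, put

$$I_m(t,\eta):=\int_0^\eta\sqrt{\frac1\varepsilon\log\frac1{m(B(t,\varepsilon))}}\ d\varepsilon .$$

We call a nonempty compact set $T\subset\Omega$ *thin* if it carries a probability measure $m$ such that

$$\lim_{\eta\downarrow0}\ \sup_{t\in T}I_m(t,\eta)=0. \tag{2.2}$$

The substitution $\varepsilon=u^2$ turns (2.2) into the majorizing measure condition for continuity of Gaussian processes [18], written for the metric $\sqrt d$. Our main result is the following.

**Proposition 2.2** *The following properties of $(\Omega,d)$ are equivalent.*

(i) *$\Omega$ is a union of countably many thin sets.*

(ii) *For almost every $\phi$, all the sets $Z_\lambda(\phi)$, $\lambda>0$, are finite.*

(iii) *For any $X,C,c,A$ satisfying* (A1), *almost every $\phi$ has the following property: if $(P_\phi)$ has an optimal solution, then $\mathrm{val}(P_\phi)=\mathrm{val}(D_\phi)$ and $\mathrm{Sol}(D_\phi)$ consists of one measure, whose support is finite.*

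(iv) *Almost every $\phi$ has a sharp maximum.*

The implications (i)⇒(ii), (iv)⇒(i) and (iii)⇒(iv) are proved in sections 3, 4 and 5, respectively. The last one uses a single problem, in which $C$ is a cone.

**Proof of (ii)⇒(iii).** Let $\phi$ lie outside the exceptional sets of (ii) and of proposition 2.1, and let $\bar x\in\mathrm{Sol}(P_\phi)$. Then there is no duality gap, and the unique dual solution $\mu$ satisfies

$$\langle c,\bar x\rangle=\mathrm{val}(D_\phi)\le\langle c,\bar x\rangle-\langle A\bar x-\phi,\mu\rangle.$$

So $\mu$ is supported on $\{A\bar x=\phi\}$. By (A1) this set lies in some $Z_\lambda(\phi)$, and hence is finite. ∎

In the situation of (iii), weak duality shows that deleting all constraints outside $\operatorname{supp}\mu$ leaves the optimal value unchanged. Thus $(P_\phi)$ is *reducible* in the sense of [17, section 4].

Existence of a primal solution cannot be omitted from (iii). Indeed, let $C=X$ be the space of Lipschitz functions, $Ax=x$, and $\langle c,x\rangle=\int x\,d\nu$ for a probability measure $\nu$. Then $\mathrm{Sol}(D_\phi)=\{\nu\}$ for every $\phi$.

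Condition (i) is usually easy to check. Let $N(\varepsilon)$ be the least number of balls of radius $\varepsilon$ which cover $\Omega$.

**Proposition 2.3** (i) *If $\int_0^1\sqrt{\varepsilon^{-1}\log N(\varepsilon)}\,d\varepsilon<\infty$, then $\Omega$ is thin. This applies whenever $N(\varepsilon)$ grows at most polynomially in $1/\varepsilon$.*

(ii) *Let $\kappa>0$, $\Omega=[0,1]$ and $d(s,t)=w(|s-t|)$, where $w(u):=(\kappa+1-\log u)^{-\kappa}$ and $w(0):=0$. Then $\Omega$ is a countable union of thin sets iff $\kappa>1$.*

**Proof.** (i) Let $m_k$ be uniform on the centers of a minimal cover by balls of radius $2^{-k}$. The measure $m:=\sum_{k\ge1}2^{-k}m_k$ satisfies $m(B(t,\varepsilon))\ge\varepsilon/(2N(\varepsilon/2))$ for $\varepsilon<1$. This gives (2.2).

(ii) The function $w$ is increasing and concave, so $d$ is a metric, and $w^{-1}(\varepsilon)=\exp(\kappa+1-\varepsilon^{-1/\kappa})$. For $\kappa>1$ assertion (i) applies.

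Conversely, if $\Omega$ is a countable union of thin sets, then by Baire's theorem one of them contains an interval $J$ of length $l>0$. Let $m$ be the corresponding measure. The average of $m(B(t,\varepsilon))$ over $t\in J$ is at most $2w^{-1}(\varepsilon)/l$. Hence $m(B(t,\varepsilon))\le4w^{-1}(\varepsilon)/l$ on at least half of $J$. For small $\eta$, the average of $I_m(t,\eta)$ over $J$ is therefore at least $\frac14\int_0^\eta\varepsilon^{-1/2-1/(2\kappa)}d\varepsilon$. By (2.2) this integral is finite, so $\kappa>1$. ∎

## 3 Contact points

Here we prove the implication (i)⇒(ii) of proposition 2.2. The argument follows the effect of raising individual random weights. This device is familiar from the isolation lemma [13] and, with exponential weights, from [9]. We apply it at all scales at once, using the standard greedy partitions associated with a majorizing measure.

Rescaling $d$, we may assume that $\operatorname{diam}\Omega\le1$. Fix a thin set $T$ with its measure $m$. For $k\ge1$ and $t\in T$, put $r_k:=2^{-k}$ and

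$$\beta_k(t):=\Big[r_k\Big(k+\log\frac{2}{m(B(t,r_k/2))}\Big)\Big]^{1/2}.$$

By (2.2), $\inf_{t\in T}m(B(t,r))>0$ for every $r>0$, so each $\beta_k$ is bounded. Also, $\beta_k(t)$ is at most $\sqrt{r_k(k+1)}$ plus three times the integral over $[r_k/4,r_k/2]$ of the integrand of $I_m$. Consequently

$$\sum_k\beta_k\ \text{ converges uniformly on }T,\qquad \Gamma:=\sup_{t\in T}\sum_k\beta_k(t)<\infty. \tag{3.1}$$

For each $k$ we partition $T$ into sets $V_{k1},V_{k2},\dots$ as follows. Let $R_j:=T\setminus\bigcup_{i<j}V_{ki}$. If $R_j\neq\emptyset$, choose $z_{kj}\in R_j$ such that

$$m(B(z_{kj},r_k))\ge\tfrac12\sup_{t\in R_j}m(B(t,r_k)),$$

and set $V_{kj}:=R_j\cap B(z_{kj},2r_k)$. For fixed $k$ the points $z_{kj}$ are more than $2r_k$ apart. So the process stops, and the balls $B(z_{kj},r_k)$ are disjoint. Define

$$\ell_{kj}:=k+\log\frac1{m(B(z_{kj},r_k))},\qquad \sigma_{kj}:=\sqrt{r_k/\ell_{kj}},\qquad b_{kj}:=\sigma_{kj}\ell_{kj}=r_k/\sigma_{kj}.$$

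Then $\sum_je^{-\ell_{kj}}\le e^{-k}$. Moreover,

$$b_{kj}\le\beta_k(t)\quad\text{if } t\in T\text{ and }\operatorname{dist}(t,V_{kj})<r_k/2, \tag{3.2}$$

since in that case $B(t,r_k/2)\subset B(t',r_k)$ for some $t'\in V_{kj}$.

The set $U_{kj}:=\{s\in\Omega:\operatorname{dist}(s,V_{kj})<r_k/4\}$ has diameter less than $5r_k$. Let

$$p_{kj}(s):=\frac{\operatorname{dist}(s,V_{kj})}{r_k/4-\operatorname{dist}(s,V_{kj})}\ \text{ for }s\in U_{kj},\qquad p_{kj}(s):=+\infty\ \text{ otherwise}.$$

Take independent exponential random variables $E_{kj}$ of mean one, and define

$$\xi_k(s):=\max_j\big(\sigma_{kj}E_{kj}-p_{kj}(s)\big)^+,\qquad \xi:=\sum_{k\ge1}\xi_k. \tag{3.3}$$

Each $\xi_k$ is continuous on $\Omega$. By the Borel–Cantelli lemma, almost surely $E_{kj}\le\ell_{kj}$ for all but finitely many pairs $(k,j)$. Let $s'$ be a point of $T$ nearest to $s$. If $s\in U_{kj}$, then $\operatorname{dist}(s',V_{kj})<r_k/2$. So by (3.2), for all large $k$ we have $0\le\xi_k(s)\le\beta_k(s')$ for every $s\in\Omega$. By (3.1) the series in (3.3) converges uniformly almost surely, and $\xi$ is a random element of $C(\Omega)$.

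For $t\in T$, let $j_k(t)$ be the smallest index maximizing $\sigma_{kj}E_{kj}-p_{kj}(t)$. This maximum is nonnegative, because $t$ belongs to one of the sets $V_{kj}$. In particular,

$$t\in U_{k,j_k(t)}\quad\text{and}\quad b_{k,j_k(t)}\le\beta_k(t). \tag{3.4}$$

The following property is immediate from (3.3).

**(R)** Let $j=j_k(t)$, and increase $E_{kj}$ by $h/\sigma_{kj}$, where $h\ge0$. Then $j_k(t)$ does not change and $\xi_k(t)$ increases by exactly $h$. Every value $\xi_k(s)$ increases by an amount in $[0,h]$. It is unchanged if $s\notin U_{kj}$, and in particular if $d(s,t)\ge5r_k$.

Fix $\phi\in C(\Omega)$ and $\lambda>0$, and write $\psi:=\phi+\xi$ and $Z:=Z_\lambda(\psi)$. The events below are projections of Borel sets, and so are measurable once the probability space is completed.

**Lemma 3.1** $\ \mathbb E\,|T\cap Z|\le e^{20\lambda\Gamma}$.

**Proof.** Let $F\subset T$ be finite and $t\in F$. Put $h_k:=20\lambda r_k$. Consider the transformation $\Theta$ of the array $(E_{kj})$ which, for every $k$, adds $h_k/\sigma_{kj}$ to the entry with $j=j_k(t)$.

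On the variables of level $k$, it acts as a translation on each of the disjoint sets $\{j_k(t)=j\}$, and by (R) it maps each of these sets into itself. By (3.4), the translation reduces the joint exponential density by a factor of at most $e^{20\lambda\beta_k(t)}$. Hence

$$\mathbb P(\Theta^{-1}\mathcal S)\le e^{20\lambda\Gamma}\,\mathbb P(\mathcal S) \tag{3.5}$$

for events $\mathcal S$ depending on finitely many levels. By the monotone class theorem, (3.5) holds for all Borel events.

For $s\ne t$, let $k$ be the least index with $5r_k\le d(s,t)$. Since $\operatorname{diam}\Omega\le1$, we have $d(s,t)<10r_k$. By (R), the transformation $\Theta$ increases $\psi(t)-\psi(s)$ by at least $h_k>2\lambda d(s,t)$. So if $t\in Z_{2\lambda}(\psi|_F)$, then after the transformation $t$ is the unique maximizer on $F$. By (3.5),

$$\mathbb P\big(t\in Z_{2\lambda}(\psi|_F)\big)\le e^{20\lambda\Gamma}\,\mathbb P\big(t\text{ is the unique maximizer of }\psi|_F\big).$$

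The events on the right are disjoint for different $t\in F$. Therefore $\mathbb E|Z_{2\lambda}(\psi|_F)|\le e^{20\lambda\Gamma}$.

Now take increasing finite sets $F_n\subset T$ with dense union. Given $t\in T\cap Z$, let $t_n$ maximize $\psi-2\lambda d(\cdot,t)$ over $F_n$. By the triangle inequality $t_n\in Z_{2\lambda}(\psi|_{F_n})$. Also

$$\psi(t)-o(1)\le\psi(t_n)-2\lambda d(t_n,t)\le\psi(t)-\lambda d(t_n,t),$$

so $t_n\to t$. It follows that $|T\cap Z|\le\liminf_n|Z_{2\lambda}(\psi|_{F_n})|$, and Fatou's lemma applies. ∎

To pass to countable unions, we must also prevent contact points outside $T$ from accumulating at $T$.

**Lemma 3.2** *Almost surely, no point of $T$ is an accumulation point of $Z$.*

**Proof.** Let $\mathcal A_{kj}$ be the event that $j_k(t)=j$ for some $t\in T\cap Z$. Let $\mathcal B_{kj}$ be the event that there are such a point $t$ and a point $s\in Z$ with $5r_k\le d(s,t)\le10r_k$.

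Condition on all variables except $E_{kj}$, and write $\psi_y$ for the function obtained when $E_{kj}=y$. By (R), the values of $y$ for which $\mathcal A_{kj}$ occurs form either the empty set or a half-line with left endpoint $y_0\ge0$.

Suppose that $\mathcal A_{kj}$ occurs at $y'$ with a point $t'$, and that $\mathcal B_{kj}$ occurs at $y>y'$ with points $t,s$. Then $t,t'\in U_{kj}$ and $s\notin U_{kj}$, and $d(s,t')\le15r_k$. Since $s\in Z_\lambda(\psi_y)$ and $t'\in Z_\lambda(\psi_{y'})$, we obtain

$$\psi_{y'}(t')+\sigma_{kj}(y-y')=\psi_y(t')\le\psi_y(s)+15\lambda r_k=\psi_{y'}(s)+15\lambda r_k\le\psi_{y'}(t')+30\lambda r_k.$$

Thus $\mathcal B_{kj}$ can occur only for $y\in[y_0,\,y_0+30\lambda b_{kj}]$. Because $E_{kj}$ is exponential, this gives $\mathbb P(\mathcal B_{kj})\le30\lambda b_{kj}\mathbb P(\mathcal A_{kj})$. By (3.4) and lemma 3.1,

$$\sum_{k,j}\mathbb P(\mathcal B_{kj})\le30\lambda\,\mathbb E\sum_{t\in T\cap Z}\sum_k b_{k,j_k(t)}\le30\lambda\Gamma e^{20\lambda\Gamma}.$$

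Almost surely only finitely many events $\mathcal B_{kj}$ occur, and then every point of $T\cap Z$ is isolated in $Z$. Since $Z$ is closed, the lemma follows. ∎

**Proof of (i)⇒(ii) in proposition 2.2.** Let $\mathcal N(T,\lambda)$ be the set of $\psi\in C(\Omega)$ such that $Z_\lambda(\psi)$ has an accumulation point in $T$. Membership means that for every $n$ there are $n'$ and points $t\in T\cap Z_\lambda(\psi)$, $s\in Z_\lambda(\psi)$ with $1/n'\le d(s,t)\le1/n$. For fixed $n,n'$ this is a closed condition, so $\mathcal N(T,\lambda)$ is Borel. It is Haar null by lemma 3.2, since $\xi$ does not depend on $\phi$.

Let $\Omega=\bigcup_iT_i$ with $T_i$ thin, and let $\psi$ lie outside all the sets $\mathcal N(T_i,\lambda)$, $\lambda\in\mathbb N$. Then the compact sets $Z_\lambda(\psi)$, $\lambda\in\mathbb N$, have no accumulation points and so are finite. It remains to note that $Z_\lambda(\psi)$ increases with $\lambda$. ∎

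## 4 Sharp maxima

We turn to the implication (iv)⇒(i) of proposition 2.2. For a finite metric space $(F,\rho)$, let

$$\gamma_2(F,\rho):=\inf_m\max_{t\in F}\int_0^\infty\sqrt{\log\frac1{m(B_\rho(t,u))}}\,du,$$

where $m$ ranges over the probability measures on $F$. Thus $2\gamma_2(F,\sqrt d)=\inf_m\max_tI_m(t,\infty)$. We use two theorems of Talagrand [18], in the form given in [11, section 1.1.1]. In both, $L$ is a universal constant.

**(T1)** There are a set $S\subset F$ and an ultrametric $\rho'$ on $S$ such that $\rho'\le\rho\le L\rho'$ on $S$ and $\gamma_2(S,\rho)\ge\gamma_2(F,\rho)/L$.

**(T2)** If $(G_t)_{t\in F}$ is a centered Gaussian vector with $\mathbb E(G_s-G_t)^2=\rho(s,t)^2$, then $\mathbb E\max_tG_t\ge\gamma_2(F,\rho)/L$.

Call a centered Gaussian vector $(G_t)_{t\in S}$ on a finite set $S\subset\Omega$ *admissible* if $G_o=0$ for some $o\in S$ and

$$\mathbb E[G_t(G_t-G_s)]\le d(s,t),\quad\forall s,t\in S. \tag{4.1}$$

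**Lemma 4.1** *Let $T\subset\Omega$ be nonempty, compact and not thin. Then there is $g_0>0$ such that $T$ contains finite sets $S$ of arbitrarily small diameter which carry admissible vectors with $\mathbb E\max_{t\in S}G_t\ge g_0$.*

**Proof.** We claim that for some $\alpha>0$ there are finite sets $F\subset T$ of arbitrarily small diameter with $\gamma_2(F,\sqrt d)\ge\alpha$. Suppose not, and fix $n$. Then every finite $F\subset T$ of sufficiently small diameter carries a probability measure $m$ with $I_m(\cdot,\infty)\le1/n$ on $F$.

The same is then true of every closed set $T'\subset T$ of such diameter. To see this, take increasing finite sets $F_i$ with union dense in $T'$. Passing to a subsequence, assume that the corresponding measures $m_i$ converge weakly to $m$. For $t\in T'$ choose $t_i\in F_i$ with $t_i\to t$. As the balls are closed, $\limsup_im_i(B(t_i,\varepsilon))\le m(B(t,\varepsilon))$. Fatou's lemma gives $I_m(t,\infty)\le1/n$.

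Cover $T$ by finitely many such sets, say $N_n$ of them, and let $m^{(n)}$ be the average of their measures. For $m:=\sum_{n\ge1}2^{-n}m^{(n)}$ we get

$$\sup_{t\in T}I_m(t,\eta)\le1/n+2\sqrt{\eta\log(2^nN_n)}\quad\text{for every }n.$$

So $T$ is thin. This contradiction proves the claim.

Apply (T1) to $(F,\sqrt d)$, obtaining $S$ and $\rho'$ with $\gamma_2(S,\rho')\ge\alpha/L^2$. A finite ultrametric space embeds isometrically in a Euclidean space (see [11, section 1.1]). Hence there is a centered Gaussian vector on $S$ with $\mathbb E(G_s-G_t)^2=\rho'(s,t)^2$ and with $G_o=0$ for a chosen $o\in S$. Since $\rho'^2$ is again an ultrametric,

$$\mathbb E[G_t(G_t-G_s)]=\tfrac12\big(\rho'(t,o)^2-\rho'(s,o)^2+\rho'(s,t)^2\big)\le\rho'(s,t)^2\le d(s,t).$$

By (T2) we can take $g_0=\alpha/L^3$. ∎

Adding a multiple of an admissible vector to a nearly constant function destroys sharpness with probability bounded away from zero.

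**Lemma 4.2** *Let $G$ be admissible on $S$, with $g:=\mathbb E\max_tG_t>0$. Let $0<\delta\le\lambda g^2/16$ and $\tau:=4\delta/g$. If $f:S\to\mathbb R$ satisfies $\max f-\min f\le\delta$, then with probability at least $1/30$ the function $f+\tau G$ has no $\lambda$-sharp maximum on $S$.*

**Proof.** Write $\psi:=f+\tau G$ and $G^*:=\max_tG_t$, and define

$$\Lambda_t:=\min_{s\ne t}\frac{\psi(t)-\psi(s)}{d(s,t)},\qquad\chi_t:=\min\{\Lambda_t^+/\lambda,\,1\},\qquad\chi:=\sum_t\chi_t.$$

If $\chi_t>0$, then $t$ is the unique maximizer of $\psi$. So the events $\{\chi_t>0\}$ are disjoint and $0\le\chi\le1$. Moreover, $\chi=1$ iff $\psi$ has a $\lambda$-sharp maximum.

Represent $G_t=a_t\cdot W$ with a standard normal vector $W$. Then $\chi_t$ is a bounded Lipschitz function of $W$. By Gaussian integration by parts, $\mathbb E[G_t\chi_t]$ equals the expected derivative of $\chi_t$ in the direction $a_t$. By (4.1), replacing $W$ with $W+ua_t$, $u>0$, increases $\Lambda_t$ by at most $u\tau$. So this derivative is at most $\tau/\lambda$. It vanishes almost everywhere on $\{\chi_t=0\}$, where $\chi_t$ is minimal. Hence

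$$\sum_t\mathbb E[G_t\chi_t]\le\tau/\lambda\le g/4.$$

If $\chi_t>0$, then $G_t\ge G^*-\delta/\tau=G^*-g/4$. Therefore $\mathbb E[G^*\chi]\le g/2$, that is, $\mathbb E[G^*(1-\chi)]\ge g/2$. The Cauchy–Schwarz inequality gives

$$g^2/4\le\mathbb E[(G^*)^2]\ \mathbb P(\chi<1).$$

Since $G_o=0$, we have $g\ge\mathbb EG_t^+=(\operatorname{Var}G_t/2\pi)^{1/2}$ for each $t$. By the Gaussian Poincaré inequality, $\operatorname{Var}G^*\le\max_t\operatorname{Var}G_t\le2\pi g^2$. Consequently $\mathbb P(\chi<1)\ge1/(4+8\pi)>1/30$. ∎

We also need a way to confine maximizers to a prescribed set.

**Lemma 4.3** *Let $S\subset T$ be nonempty compact subsets of $\Omega$, with every point of $T$ within distance $r$ of $S$. Let $f\in C(T)$ and let $Q\subset C(T)$ be compact. Suppose that $|(f+q)(s)-(f+q)(s')|\le\Delta$ whenever $q\in Q$ and $d(s,s')\le r$. Then there is $f'\in C(T)$ with $\|f'-f\|\le\Delta$ such that, for all $q\in Q$ and $\lambda>0$, if $f'+q$ has a $\lambda$-sharp maximum on $T$, then $f+q$ has one on $S$.*

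**Proof.** Let $w$ be a continuous common modulus of continuity of the functions $f+q$, with $w(0)=0$. Put $f':=f-\min\{\Delta,\,w(\operatorname{dist}(\cdot,S))\}$. Then $f'=f$ on $S$, and $(f'+q)(s)\le(f'+q)(s')$ when $s'$ is a point of $S$ nearest to $s$. So a unique maximizer of $f'+q$ must belong to $S$. ∎

**Proof of (iv)⇒(i) in proposition 2.2.** Suppose that (i) fails. Remove from $\Omega$ every open set which can be covered by countably many thin sets. By the Lindelöf property, the union of the removed sets can itself be so covered. The remaining compact set $T$ is therefore nonempty. Moreover, $T\cap B(z,r)$ is not thin for any $z\in T$ and $r>0$, since otherwise a neighborhood of $z$ would have been removed.

Let $\xi$ be any random element with values in a compact set $Q\subset C(\Omega)$. For $\lambda>0$ consider

$$O_\lambda:=\{f\in C(T):\ \mathbb P(f+\xi\text{ has no }\lambda\text{-sharp maximum on }T)>1/40\}.$$

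The functions with a $\lambda$-sharp maximum form a closed set, so $O_\lambda$ is open by Fatou's lemma. We show that it is dense.

Let $f_0\in C(T)$ and $\varepsilon>0$. Choose $r>0$ such that each $f_0+q$, $q\in Q$, varies by at most $\varepsilon$ between points at distance at most $2r$. Let $z_1,\dots,z_n$ be a maximal family of points of $T$ at mutual distances greater than $r$. Apply lemma 4.1 to each set $T\cap B(z_i,r/3)$, and let $g_0$ be the least of the resulting constants. Put $\eta:=\min\{\varepsilon,\lambda r/6\}$, and choose $\delta>0$ such that

$$\delta\le\lambda g_0^2/16,\qquad 8n\delta/\eta<1/120.$$

Take finite sets $S_i\subset T\cap B(z_i,r/3)$ carrying admissible vectors $G^i$ with $g_i:=\mathbb E\max G^i\ge g_0$. We choose them so small that each $f_0+q$ varies by at most $\delta$ on $S_i$, and we take the vectors independent of $\xi$. On $S:=\bigcup_iS_i$ define a random function by

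$$u(t):=(4\delta/g_i)\,G^i_t,\quad t\in S_i.$$

As $G^i$ vanishes at one point, $\mathbb E\max_{S_i}|u|\le8\delta$. Hence $\mathbb P(\max_S|u|>\eta)<1/120$.

Fix $q\in Q$, and let $t_0\in S_i$ maximize $f_0+q$ over $S$. Suppose that $\max_S|u|\le\eta$ and that $f_0+u+q$ has a $\lambda$-sharp maximum on $S$ at $t^*$. Then $\lambda d(t_0,t^*)\le2\eta\le\lambda r/3$. Different sets $S_j$ are more than $r/3$ apart, so $t^*\in S_i$, and the restriction to $S_i$ has a $\lambda$-sharp maximum. The index $i$ does not depend on $u$. Therefore, by lemma 4.2, the event

$$\big\{\max\nolimits_S|u|\le\eta\ \text{ and }\ f_0+u+q\text{ has no }\lambda\text{-sharp maximum on }S\big\}$$

has probability greater than $1/30-1/120=1/40$.

By Fubini's theorem there is a fixed $u$, with $\max_S|u|\le\eta$, such that with probability greater than $1/40$ the function $f_0+u+\xi$ has no $\lambda$-sharp maximum on $S$. Extend $u$ continuously to $T$ with the same bound. Every point of $T$ is within $2r$ of $S$, so lemma 4.3 applies to $f_0+u$ with $\Delta=3\varepsilon$. It gives $f'\in O_\lambda$ with $\|f'-f_0\|\le4\varepsilon$. Thus $O_\lambda$ is dense.

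By Baire's theorem there is $f\in\bigcap_kO_{1/k}$. The corresponding events decrease with $k$. So with probability at least $1/40$, the function $f+\xi$ has no sharp maximum on $T$. Extend $f$ continuously to $\Omega$ and apply lemma 4.3 to the pair $T\subset\Omega$. We obtain $\phi\in C(\Omega)$ such that

$$\mathbb P(\phi+\xi\text{ has no sharp maximum on }\Omega)\ge1/40.$$

Since $\xi$ was arbitrary, (iv) fails. ∎

## 5 Problem of moments

Let $\nu$ be a probability measure on $\Omega$ and $\theta>0$. Let $X$ consist of the pairs $(f,r)$ with $f$ Lipschitz and $r\in\mathbb R$, and let $C$ be the cone of those pairs for which $r\ge0$ and $f$ is $r$-Lipschitz. Put $A(f,r):=f$ and take the objective $\langle f,\nu\rangle+\theta r$. The dual $(D_\phi)$ is then a moment problem with infinitely many constraints:

$$\operatorname*{Max}_{\mu\succeq0}\ \langle\phi,\mu\rangle\quad\text{subject to}\quad\langle f,\mu-\nu\rangle\le\theta\ \text{ for all 1-Lipschitz } f. \tag{5.1}$$

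Constant functions $f$ force $\mu(\Omega)=1$. The feasible set is thus the ball of radius $\theta$ around $\nu$ in the 1-Wasserstein distance.

For a nonempty closed set $F\subset\Omega$, the least $r$-Lipschitz function which majorizes $\phi$ on $F$ is

$$\phi^F_r(s):=\max_{t\in F}\{\phi(t)-rd(s,t)\}.$$

The function $r\mapsto\langle\phi^\Omega_r,\nu\rangle+\theta r$ is continuous on $[0,\infty)$ and tends to infinity. So for every $\phi$ the primal problem has an optimal solution $(\phi^\Omega_{\bar r},\bar r)$. The function $v$ is finite and locally bounded above on all of $C(\Omega)$, and so there is never a duality gap.

**Proposition 5.1** (i) *Let $\Omega$ be a countable union of thin sets, and fix $\nu$ and $\theta>0$. Then for almost every $\phi$, problem* (5.1) *has a unique optimal solution, and this solution has finite support.*

(ii) *Let $\Omega$ be arbitrary, let $\operatorname{supp}\nu=\Omega$, and let $0<\theta<\min_t\langle d(\cdot,t),\nu\rangle$. If $\phi$ has a unique maximizer and* (5.1) *has a finitely supported optimal solution, then $\phi$ has a sharp maximum.*

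**Proof.** Assertion (i) follows from the implications (i)⇒(ii)⇒(iii) of proposition 2.2, which are already proved.

For (ii), let $\mu$ be optimal with finite support $F$, and let $t^*$ be the maximizer of $\phi$. For every $r\ge0$,

$$\langle\phi^F_r,\nu\rangle+\theta r\ge\langle\phi^F_r,\mu\rangle\ge\langle\phi,\mu\rangle=v(\phi). \tag{5.2}$$

Take $r=\bar r$. Since $\phi^F_{\bar r}\le\phi^\Omega_{\bar r}$ and $\nu$ has full support, we obtain $\phi^F_{\bar r}=\phi^\Omega_{\bar r}\ge\phi$. In particular $t^*\in F$. As $F$ is finite, it follows that

$$\phi^F_\lambda=\phi(t^*)-\lambda d(\cdot,t^*)\quad\text{for all small }\lambda>0.$$

By the bound on $\theta$, inequality (5.2) with $r=\lambda$ gives $v(\phi)<\phi(t^*)$. The pair $(\phi^\Omega_0,0)$ has cost $\phi(t^*)$, so $\bar r>0$. For small $\lambda\le\bar r$ we conclude that $\phi\le\phi^F_{\bar r}\le\phi^F_\lambda$. This says that the maximum is $\lambda$-sharp. ∎

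Data $\nu,\theta$ as in (ii) exist on every $\Omega$, and almost every $\phi$ has a unique maximizer. This proves the implication (iii)⇒(iv), and the proof of proposition 2.2 is complete.

Baire category gives the opposite answer. Suppose that $\Omega$ has no isolated points. Then $\min\{\phi,\max\phi-\varepsilon\}$ has several maximizers, so the closed set of functions with a $\lambda$-sharp maximum is nowhere dense. On the other hand, the functions with a unique maximizer form a residual set, by Mazur's differentiability theorem. Hence, for $\nu,\theta$ as in (ii) and for a residual set of $\phi$, no optimal solution of (5.1) has finite support.

## 6 Continuous linear programming

Consider the problem (CLP) of [17, section 5]:

$$\operatorname*{Min}_{x\in L_\infty[0,1]^{n_1}}\ \int_0^1c(t)^Tx(t)\,dt \tag{6.1}$$

$$\text{s.t.}\quad\int_0^tM(s,t)x(s)\,ds\ge a(t),\quad t\in[0,1], \tag{6.2}$$

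$$H(t)x(t)\ge h(t),\quad x(t)\ge0,\quad\text{a.e. }t\in[0,1]. \tag{6.3}$$

Here $c$ is integrable, $H$ and $h$ are measurable and essentially bounded, $M$ is continuous on $[0,1]^2$, and $a\in C[0,1]^{n_2}$. We keep $c,M,H,h$ fixed and vary only $a$.

For a vector $\mu$ of $n_2$ finite measures on $[0,1]$, put $g_\mu(s):=c(s)-\int_{[s,1]}M(s,t)^Td\mu(t)$. The dual problem (CLP′) is

$$\operatorname*{Max}_{\mu\succeq0,\ 0\le\eta\in L_1}\ \int a^Td\mu+\int_0^1h^T\eta\,ds\quad\text{subject to}\quad H(s)^T\eta(s)\le g_\mu(s)\ \text{ a.e.} \tag{6.4}$$

This is problem (5.14)–(5.16) of [17] with $\mu=d\pi$, written without integration by parts. For constant matrices it is due to Pullan [14], who proved strong duality for piecewise analytic data and a bounded feasible set. We use the following conditions.

**(B1)** Either the total variation of $M(s,\cdot)$ is an integrable function of $s$, or $M(s,\cdot)$ is Hölder continuous uniformly in $s$.

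**(B2)** Either $H$ is constant, or there are a nonnegative $\hat x\in L_\infty[0,1]^{n_1}$ and $\varepsilon>0$ such that $H(t)\hat x(t)\ge h(t)+\varepsilon$ a.e.

**Proposition 6.1** *Suppose that* (B1) *holds. Then the following is true for almost every $a\in C[0,1]^{n_2}$.*

(i) *At every feasible point only finitely many of the constraints* (6.2) *are active.*

(ii) *If* (CLP) *has an optimal solution, then its optimal value is unchanged when* (6.2) *is imposed only at a suitable finite set of times.*

(iii) *If* (CLP) *has an optimal solution and* (B2) *holds, then* $\mathrm{val}(CLP)=\mathrm{val}(CLP')$ *and* (CLP′) *has optimal solutions. They all have the same component $\mu$, and its support is finite.*

**Proof.** Let $C$ be the convex set defined by (6.3), which we may assume nonempty. Identify $C[0,1]^{n_2}$ with $C(\Omega)$, where $\Omega:=\{1,\dots,n_2\}\times[0,1]$ carries the metric

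$$d\big((i,t),(i',t')\big):=|i-i'|+|t-t'|+\int_0^1\|M(s,t)-M(s,t')\|\,ds.$$

This metric induces the usual topology, and the left hand side of (6.2) defines a mapping $A$ satisfying (A1). In the first case of (B1), each copy of $[0,1]$ has finite $d$-length, so $N(\varepsilon)=O(1/\varepsilon)$. In the second case $N(\varepsilon)$ is also polynomially bounded. By proposition 2.3, $\Omega$ is thin. Assertions (i) and (ii) now follow from proposition 2.2.

For (iii), let $\bar x$ be optimal, and let $\mu$ be the unique, finitely supported solution of $(D_a)$. Since $\langle A\bar x-a,\mu\rangle=0$, the function $\bar x$ minimizes $\int g_\mu^Tx\,ds$ over $C$. Hence, for a.e. $s$, the vector $\bar x(s)$ solves the linear program

$$\operatorname{Min}\ g_\mu(s)^Ty\quad\text{subject to}\quad H(s)y\ge h(s),\ y\ge0.$$

Indeed, otherwise a measurable selection of better points, used on a set of positive measure where it is bounded, would improve $\bar x$.

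The dual of this linear program has a basic optimal solution $\eta(s)\ge0$, which satisfies $H^T\eta\le g_\mu$ and $h^T\eta=g_\mu^T\bar x$. There are finitely many bases, so $\eta$ can be chosen measurable. If $H$ is constant, then $\|\eta(s)\|$ is bounded by a fixed multiple of $\|g_\mu(s)\|$. In the other case of (B2),

$$g_\mu^T\hat x\ge\eta^TH\hat x\ge g_\mu^T\bar x+\varepsilon\sum_j\eta_j\quad\text{a.e.}$$

In both cases $\eta$ is integrable. So $(\mu,\eta)$ is feasible in (6.4), with objective value $\langle a,\mu\rangle+\int g_\mu^T\bar x\,ds=\mathrm{val}(CLP)$.

Finally, any feasible pair $(\mu',\eta')$ of (6.4) satisfies $\int h^T\eta'\,ds\le\inf_{x\in C}\int g_{\mu'}^Tx\,ds$. Its objective value is therefore at most that of $\mu'$ in $(D_a)$. It follows that $(\mu,\eta)$ is optimal, and that $\mu'=\mu$ for every optimal pair $(\mu',\eta')$. ∎

If the set $C$ is nonempty and bounded, then by weak* compactness (CLP) has an optimal solution whenever it is consistent. This is so, in particular, on the nonempty open set of those $a$ which satisfy $a<Ax$ for some $x\in C$. Under (B1) and (B2), the multiplier $\pi$ of [17] is thus a step function for almost every such $a$. Smooth right hand sides lie in a Haar null set, so this does not conflict with the familiar examples in which a constraint is active on an interval.
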